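# Almost-Everywhere Convergence of the Unshifted Symmetric Tensor Power Method Is Undecidable at Order Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric tensor power method, known in blind deconvolution as the super-exponential algorithm, improves its contrast monotonically when all source cumulants have the same sign. With mixed signs it may or may not converge. We prove that no computable criterion separates the two cases. For fourth-order integer tensors of a certain fixed, very large dimension, it is undecidable whether the unshifted method, run in exact arithmetic, converges from almost every initial vector. In another fixed dimension, no algorithm can distinguish convergence to the global optimum with probability at least 0.99 from failure to converge with probability at least 0.99. Each statement holds for a single underdetermined static channel in which only the source kurtoses vary. The proof rests on an embedding of arbitrary odd-degree homogeneous polynomial maps in the gradient iteration of a quartic form. When the dimension is allowed to grow, predicting convergence remains PSPACE-hard under perturbations of inverse-polynomial size, both for random starts and for the two standard singular-vector initializations.

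## 1. Introduction

Three well-known algorithms share one iteration, in which a unit vector is replaced by the normalized gradient of a form. They are the symmetric version of the higher-order power method [7, 11], the super-exponential algorithm (SEA) for blind deconvolution [22], and the kurtosis-based FastICA algorithm [10]. Kofidis and Regalia [11] identified the first two with each other and showed that the iteration is monotone when the form is convex or concave. This covers mixtures whose source cumulants share one sign. They also observed convergence in undermodeled mixtures with cumulants of both signs, and left the analysis of that case open.

An oscillating example followed shortly [12], so the question became which tensors lead to convergence. Convergence is known for orthogonally decomposable tensors [1], and there are local results on attracting eigenvectors [17]. It can also be secured by changing the algorithm, through a large enough shift [13, 20] or by updating the factors one at a time [24]. To our knowledge, no necessary and sufficient condition has been found for the original iteration. The NP-hardness results for tensor eigenproblems [9] do not rule one out. They concern static questions which, like convexity, are decidable by Tarski's procedure [23].

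We show that no such condition can be checked by an algorithm, however slow. To each Diophantine equation we associate a fourth-order tensor. If the equation has a solution in nonnegative integers, the method converges to the best rank-1 approximant from almost every start. Otherwise it fails to converge on an open set. The dimension can be held fixed. A variant shows that the probability of convergence cannot even be approximated, and that the number of iterations has no computable bound.

Undecidability is familiar for other classes of dynamical systems [3, 5, 14, 16], and online gradient descent is known to be PSPACE-hard to predict [6]. Three obstacles are particular to our problem. The map is the normalized gradient of one quartic form, so every action of one variable on another comes with a reaction. No threshold or trigonometric functions are available. Finally, almost every orbit must be controlled, including those that start far from any encoded computation.

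Some ingredients have precedents. The term $\langle y,F(x)\rangle$ is the device behind the symmetric reduction of the Jacobian conjecture [4], and symmetric networks were used to simulate asymmetric ones in [18]. Polynomial values were encoded by matrix powers in [2]. Transverse instability of an invariant subspace is the blowout mechanism of [19].

Section 2 fixes the terminology. Section 3 embeds polynomial maps in the power method and constructs one that searches for integer zeros. Section 4 proves the main theorem. Section 5 applies it to the SEA and treats inexact cumulants. Section 6 concludes.

**Notation.** All tensors are real. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $\otimes$ for the Kronecker product and $\mathbb N=\{0,1,2,\dots\}$. The unit vector along a coordinate $q$ is $\mathbf e_q$. "Almost every" and "random" refer to the uniform measure on the unit sphere.

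## 2. The Symmetric Tensor Power Method: Definitions and Tools

A symmetric fourth-order tensor $\mathcal T$ of dimension $M$ is identified with the quartic form $f(s)=\langle\mathcal T,s^{\otimes4}\rangle$ on $\mathbb R^M$. A *global optimum* is a unit vector maximizing $|f|$. It yields a best symmetric rank-1 approximant [11].

**Algorithm 1: Symmetric Tensor Power Method**

*Initialization:* $s(0)$ = a unit vector.

*Iteration:* $s(t+1)=\nabla f(s(t))/\|\nabla f(s(t))\|$ for $t=0,1,\dots$

**Definition 1 (Convergence).** Algorithm 1 converges from $s(0)$ if all iterates are defined and converge up to sign.

The sign factors used in [11] therefore play no role. Neither does the scale of $f$, so rational tensors can be replaced by integer ones.

**Definition 2 (Singular-vector initializations).** The *TSVD initialization* [7] is a dominant left singular vector of the $M\times M^3$ unfolding of $\mathcal T$. The *Kofidis–Regalia initialization* [11, 12] takes a dominant eigenvector of the $M^2\times M^2$ unfolding, folds it into a symmetric matrix, and returns a dominant eigenvector of that matrix. Dominance refers to absolute value.

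**Fact 1 (Davis–Putnam–Robinson–Matiyasevich [15]).** There are fixed $k$ and $d$ for which no algorithm decides whether a given $P\in\mathbb Z[n_1,\dots,n_k]$ of degree at most $d/2$ has a zero in $\mathbb N^k$.

**Fact 2 (Null sets).**

1. If the Jacobian determinant of a polynomial map of $\mathbb R^M$ is not identically zero, then preimages of null sets are null.
2. For almost every $\theta$ in a torus $(\mathbb R/2\pi\mathbb Z)^{k+1}$, the sequence $2^t\theta$ is dense.

These follow from the inverse function theorem and from the ergodicity of angle doubling.

## 3. Polynomial Dynamics Inside the Power Method

### 3.1. A Ring of Subspaces

Let $H(x)=\mathbf Hx^{\otimes D}$ be a homogeneous polynomial map of odd degree $D$ from a Euclidean space $V_1$ to itself. Choose $L\ge3$ with $\nu=3^{L-1}\ge D$. For $i<L$ put
$$V_{i+1}=V_i^{\otimes3},\qquad F_i(x)=x^{\otimes3}.$$
Regard $X\in V_L$ as an array of order $\nu$, and define
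$$F_L(X)=\mathbf H\,Z(X),\qquad Z(X)_I=\sum_{J,J',J''}X_{IJJ'}X_{JJ''}X_{J'J''}.$$
Here the multi-index $I$ has length $D$, both $J$ and $J'$ have length $(\nu-D)/2$, and $J''$ has length $(\nu+D)/2$. Substitution and the Cauchy–Schwarz inequality give
$$F_L(x^{\otimes\nu})=H(x)\ \ \text{for }\|x\|=1,\qquad \|F_L(X)\|\le\|\mathbf H\|\,\|X\|^3. \tag{1}$$
With indices modulo $L$, consider the quartic form
$$f_0(y)=\sum_{i=1}^L\langle x_{i+1},F_i(x_i)\rangle,\qquad y=(x_1,\dots,x_L)\in V_1\oplus\dots\oplus V_L. \tag{2}$$

**Theorem 1 (Embedding of polynomial maps).** *For $x\in V_i$ we have $\nabla f_0(x)=F_i(x)\in V_{i+1}$. For a unit vector $x\in V_1$ and $v\perp V_1$, the $L$-fold iterate of $\nabla f_0$ sends $x+v$ to $H(x)+O(\|v\|^2)$ as $v\to0$.*

*Proof:* The $V_i$ component of the gradient is
$$F_{i-1}(x_{i-1})+DF_i(x_i)^Tx_{i+1}.$$
This gives the first assertion and, with (1), the case $v=0$ of the second. At a point of $V_i$, the Hessian maps $V_i$ into $V_{i+1}$, maps $V_{i+1}$ into $V_i$, and annihilates the other blocks. The first Hessian along the orbit thus sends $v$ into $V_1$. The second annihilates $V_1$, because $L\ge3$. □

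Wherever $H\ne0$, then, $L$ steps of Algorithm 1 perform one step of $x\mapsto H(x)/\|H(x)\|$ and square the order of a transverse error.

### 3.2. A Polynomial Map That Searches for Integer Zeros

Fix $k,d\ge1$, and let $P\in\mathbb Z[n_1,\dots,n_k]$ have degree at most $d/2$. Put
$$b(n)=c_0^{\,n}(1,n,\dots,n^d)^T .$$
By the binomial theorem, $b(n+1)=Ab(n)$ for a matrix $A$. We take $c_0>0$ rational and so small that $\|A\|\le1/8$.

Let $\mathcal Y$ be the compact set of $k$-linear forms on $\mathbb R^{d+1}$ whose coefficients have absolute sum at most $2^{-k-3}$. From the coefficients of $2P^2-1$ one computes a rational $Y\in\mathcal Y$ such that
$$Y(b(n_1),\dots,b(n_k))=c\,c_0^{\,n_1+\dots+n_k}\bigl(2P(n_1,\dots,n_k)^2-1\bigr),\qquad c>0. \tag{3}$$
This quantity is negative exactly at the zeros of $P$.

Choose a rational polynomial $\psi(\lambda,\sigma)$ within $0.05$ of
$$\min\{1,\max\{0,\ 4\lambda-1,\ -4\sigma-1\}\}$$
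on $[-2,2]\times[-1,1]$. For $\zeta\in\mathbb C=\mathbb R^2$, let $\alpha(\zeta)=|1-\zeta|^2/4$ and $\beta(\zeta)=|1+\zeta|^2/4$.

The state $u$ consists of $\zeta_0,\dots,\zeta_k\in\mathbb C$, vectors $\mu_1,\dots,\mu_k\in\mathbb R^{d+1}$, and reals $\tau,\sigma,\lambda$. Define the real polynomial map $R$ by
$$\begin{aligned}
\zeta_j&\mapsto\zeta_j^2(2-|\zeta_j|^2),\\
\mu_j&\mapsto\alpha(\zeta_j)\,b(0)+\beta(\zeta_j)\,A\mu_j,\\
\tau&\mapsto\tau/2,\\
\sigma&\mapsto\alpha(\zeta_0)\,Y(\mu_1,\dots,\mu_k)+\tfrac32\beta(\zeta_0)\,\sigma(1-\sigma^2)+\tau,\\
\lambda&\mapsto\psi(\lambda,\sigma).
\end{aligned} \tag{4}$$
The angles of the $\zeta_j$ double at each step. Each $\mu_j$ is a counter, reset when $\zeta_j=-1$ and advanced when $\zeta_j=1$. The variable $\sigma$ samples (3) and amplifies its sign, while $\lambda$ records a negative outcome permanently. The decaying bias $\tau$ absorbs errors.

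Let $\mathcal D$ be the set
$$0.9\le|\zeta_j|\le1.1,\quad\|\mu_j\|\le2,\quad|\tau|\le\tfrac18,\quad|\sigma|\le1,\quad|\lambda|\le2,$$
and let $\mathcal D'$ consist of its points at distance at least $0.04$ from its complement. Let $u_*$ be the point with $\zeta_j=1$, $\mu_j=0$, $\tau=1/16$, $\sigma=1/2$, $\lambda=0$. Put $\delta_0=1/(128k)$.

**Lemma 1 (The search).** *Let $u(t+1)=R(u(t))+\varepsilon(t)$, with $u(0)\in\mathcal D$ and $\|\varepsilon(t)\|\le0.01$.*

*(a) We have $u(t)\in\mathcal D'$ for $t\ge1$. If $\lambda(t)\ge1/2$, then $\lambda\ge0.9$ at all later times.*

*(b) Suppose $P$ has no zero in $\mathbb N^k$, $\|u(0)-u_*\|\le\delta_0$, and $\|\varepsilon(t)\|\le\delta_08^{-t}$ for $t<T$. Then $\lambda(t)\le1/4$ for $t\le T$.*

*(c) Suppose $P$ has a zero in $\mathbb N^k$, $\varepsilon(t)\to0$, and the vectors $\theta(t)=(\arg\zeta_j(t))_j$ are dense in the torus. Then $\lambda(t)\ge0.9$ for some $t$.*

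*Proof:* (a) On $\mathcal D$ we have $0\le\alpha,\beta\le1.1025$, $|Y|\le1/8$, and $\frac32|\sigma(1-\sigma^2)|\le1/\sqrt3$. Points of $R(\mathcal D)$ therefore satisfy
$$0.955\le|\zeta_j|\le1,\quad\|\mu_j\|\le1.4,\quad|\tau|\le\tfrac1{16},\quad|\sigma|\le0.9,\quad|\lambda|\le1.05.$$
They lie at distance at least $0.05$ from the complement of $\mathcal D$. The second assertion follows from the choice of $\psi$.

(b) Summing the errors gives $|2^t\tau(t)-1/16|\le4\delta_0$, so $\tau(t)\ge2^{-t}/32$.

Let $\mathcal K$ be the closed convex cone generated by the $b(n)$. Since $A\mathcal K\subset\mathcal K$ and $\alpha,\beta\ge0$,
$$\operatorname{dist}(\mu_j(t+1),\mathcal K)\le\tfrac14\operatorname{dist}(\mu_j(t),\mathcal K)+\delta_08^{-t}.$$
By induction, the distance at time $t$ is at most $4\delta_02^{-t}$.

By (3), $Y\ge0$ on $\mathcal K^k$. Projection onto $\mathcal K$ does not increase norms. Moving each argument of $Y$ by at most $\delta$ within the ball of radius 2 changes $Y$ by at most $k\delta/16$. Hence $Y\ge-k\delta_02^{-t}/4$ at time $t$. If $\sigma(t)\ge0$, it follows that
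$$\sigma(t+1)\ge2^{-t}\left(\tfrac1{32}-\tfrac13k\delta_0-\delta_0\right)>0.$$
Thus $\sigma$ stays nonnegative, and by induction $\lambda(t)\le0.06$.

(c) Let $P(n_1,\dots,n_k)=0$ and $T>\max_jn_j$. In $\mathcal D$, the map $R$ contracts $|\zeta_j|-1$ and $\tau$, so both tend to zero. By density, $u(t)$ has a limit point $\bar u\in\mathcal D$ with $\tau=0$ and
$$\zeta_0=\exp(i\pi2^{-T}),\qquad\zeta_j=\exp(i\pi2^{-(T-n_j-1)})\quad(j\ge1).$$
Follow the exact orbit of $\bar u$. For $j\ge1$, $\zeta_j$ equals $-1$ at time $T-n_j-1$ and equals $1$ afterwards. Consequently $\mu_j=b(n_j)$ at time $T$.

At that time $\zeta_0=-1$, so the next value of $\sigma$ is the negative number (3). From then on $\sigma\mapsto\frac32\sigma(1-\sigma^2)$, which drives $\sigma$ to $-1/\sqrt3<-1/2$. The orbit of $\bar u$ therefore reaches $\lambda\ge0.95$. Since $\varepsilon(t)\to0$, the sequence $u(t)$ follows this finite piece of orbit arbitrarily closely. □

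## 4. Undecidability of Convergence

**Theorem 2 (Reduction from Diophantine equations).** *Fix $k,d\ge1$ and $\eta>0$. There are dimensions $M=M(k,d)$ and $M'=M'(k,d,\eta)$, and an algorithm with the following property. Given $P\in\mathbb Z[n_1,\dots,n_k]$ of degree at most $d/2$, it produces symmetric fourth-order integer tensors $\mathcal T_P$ and $\mathcal T_P'$ of these dimensions. Each has a unique global optimum up to sign, and:*

*(i) If $P$ has a zero in $\mathbb N^k$, Algorithm 1 converges to the global optimum from almost every start for $\mathcal T_P$, and with probability at least $1-\eta$ for $\mathcal T_P'$.*

*(ii) Otherwise, it fails to converge on a nonempty open set of starts for $\mathcal T_P$, and with probability at least $1-\eta$ for $\mathcal T_P'$.*

We embed $R$ in a ring and add a coordinate $q$, whose axis will be the global optimum. A small $q$ decays while the search runs quietly. It grows when the search succeeds, and also while the state stays away from the region where the search runs. This last property lets us control the whole sphere.

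The polynomial $P$ enters only through $Y$. All constants below are chosen uniformly over the compact set $\mathcal Y$, and all coefficients are chosen rational. The tensors are therefore fixed rational affine functions of $Y$, and so are computable from $P$.

### 4.1. Construction of the Tensors

Let $\mathcal B$ be a closed ball containing $\mathcal D$. Choose $\Gamma\ge2$ so that $R$ is $(\Gamma-2)$-Lipschitz on $\mathcal B$, and put $\rho=1/(24\Gamma)$. Identify $u$ with the line through
$$\hat u=(1,u)/\|(1,u)\|\in V_1 .$$
Choose an odd $D$ bounding the degree of $R$ for all $Y$, and set
$$H(x_0,x')=c_1x_0^D\bigl(1,R(x'/x_0)\bigr).$$
Here $c_1$ is so large that $\|H(\hat u)\|\ge1$ on $\mathcal B$. Let $h\ge1$ bound $\|\mathbf H\|$.

Define the *quiet set* $\mathcal Q$ and an open neighborhood $\mathcal O$ of it by
$$\mathcal Q=\{u\in\mathcal D':\lambda\le1/2\},\qquad\mathcal O=\{u\in\operatorname{int}\mathcal D:\lambda<3/4\}.$$
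The Stone–Weierstrass theorem on projective space provides a rational form $g$ of even degree such that, on unit vectors, $|g|\le1/2$ on $\mathcal Q$ and $g\ge2$ outside $\mathcal O$. Choose $L\ge3$ with
$$\nu=3^{L-1}>\max(D,\,3L\deg g),\qquad4^L\ge\max(2h^2,\,2/\rho),\qquad1.4^L\ge\Gamma+3. \tag{5}$$
Padding with an even power of $\|x\|$ gives a linear map $G:V_L\to V_1$ such that $Gx^{\otimes\nu}=g(x)^{3L}x$ for unit $x$.

Let $f_0$ be the form (2). The cubic map
$$W(y)=\bigl((\|y\|^2-\|x_i\|^2)\,x_i\bigr)_{i=1}^L$$
vanishes exactly on $V_1\cup\dots\cup V_L$. Introduce a vector $e$ of the same size as $y$, and scalars $w,z,q$. With $\xi=(y,e,w,z)$, define
$$\begin{aligned}
f_1(\xi)&=f_0(y)+\gamma\langle e,W(y)\rangle+\tfrac12w^2z^2+w^3\langle x_1,(1,u_*)\rangle,\\
\ell(\xi)&=\tfrac14\|y\|^2+\|Gx_L\|^2+K\|e\|^2,\\
f(\xi,q)&=f_1(\xi)+\tfrac12q^2\ell(\xi)+\tfrac14\Lambda q^4 .
\end{aligned} \tag{6}$$
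The parameters $0<\gamma\le1$, $K\ge1$ and $\Lambda$ will be fixed in this order.

We call (6) the *long form*. Its restriction to the invariant subspace $w=z=0$ is the *short form*, and defines $\mathcal T_P$. Unless stated otherwise, the arguments apply to both.

Normalize $\|\xi\|=1$ and put $r=\Lambda q^2$. One step of Algorithm 1 becomes
$$\tilde\xi=\nabla f_1(\xi)+\frac r{2\Lambda}\nabla\ell(\xi),\qquad\xi^+=\frac{\tilde\xi}{\|\tilde\xi\|},\qquad r^+=r\,\frac{(\ell(\xi)+r)^2}{\|\tilde\xi\|^2}. \tag{7}$$
The value $r=\infty$ stands for $\pm\mathbf e_q$. If $q\ne0$ initially, all iterates are defined and have $q\ne0$.

Let $C_1\ge1$ bound $\|\nabla f_1\|$ on the unit sphere for all $0\le\gamma\le1$, and put $r_*=4C_1$.

**Lemma 2 (Escape to the optimum).** *For all large $\Lambda$, the only global optima are $\pm\mathbf e_q$, and an orbit that reaches $r\ge r_*$ converges to one of them.*

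*Proof:* Let $\bar\ell$ be the maximum of $\ell$ on the unit sphere, and take $\Lambda\ge\max(r_*,4\bar\ell)$. For $\xi\ne0$, Euler's identity gives
$$4|f|\le C_1\|\xi\|^4+2\bar\ell\,q^2\|\xi\|^2+\Lambda q^4<\Lambda(\|\xi\|^2+q^2)^2 .$$
This proves the first assertion. If $r\ge r_*$, then $\|\tilde\xi\|\le C_1+r/4\le r/2$, so $r^+\ge4r$. □

It remains to study orbits with $r\le r_*$ at all times.

### 4.2. The Return Map

Near $V_1$, write $\xi$ as a multiple of $\hat u+v$ with $v\perp V_1$. A *round* of $L$ iterations takes the form
$$(u,v,r)\longmapsto\bigl(R(u)+E_1,\ E_2,\ \Theta\bigr), \tag{8}$$
where $E_1$, $E_2$ and $\Theta$ are functions of $(u,v,r)$. Put $E=(E_1,E_2)$. On such tuples we use the sum of the norms of the components.

The *limit system* is (7) with the term containing $1/\Lambda$ removed. In that system, the motion of $\xi$ depends on neither $r$ nor $K$.

**Lemma 3 (Error bounds).** *One can fix $\gamma>0$ and $0<\delta_1\le0.01$ so that the following holds. For every $K\ge1$ and $\kappa>0$, and all sufficiently large $\Lambda$, the map (8) is smooth on*
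$$\Omega=\mathcal B\times\{\|v\|\le\delta_1\}\times[0,r_*].$$
*Moreover $E(u,0,0)=0$, and on $\Omega$*
$$\|E(u,v,r)-E(u',v',r')\|\le\|u-u'\|+\rho\|v-v'\|+\kappa|r-r'|. \tag{9}$$

*Proof:* The terms added to $f_0$ have zero gradient on each $V_i$, so $E(u,0,0)=0$.

Consider the limit system with $\gamma=0$. The terms containing $w$ and $z$ vanish to third order on each $V_i$. Theorem 1 therefore shows that the first derivatives of $E$ vanish at $v=0$. By continuity and compactness, small enough $\gamma$ and $\delta_1$ give $\|D_uE\|\le1/2$ and $\|D_vE\|\le\rho/2$ on $\Omega$. They also keep $y$ nonzero throughout a round.

For fixed $K$, the map (8) tends to that of the limit system in $C^1(\Omega)$ as $\Lambda\to\infty$. Since $\Omega$ is convex, (9) follows. □

Call
$$\mathcal N=\{u\in\mathcal D,\ \|v\|\le\delta_1\}$$
the *working region*. By (9), $\|E\|\le\rho\|v\|+\kappa r$. Take $\kappa r_*\le\delta_1/2$. An orbit with $r\le r_*$ that enters $\mathcal N$ then returns to it after every round, and its $u$ components satisfy the hypotheses of Lemma 1(a). Furthermore,
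$$\limsup\|v\|\le2\kappa r_*. \tag{10}$$

### 4.3. Orbits Outside the Working Region

**Lemma 4 (Capture).** *One can fix $K$ so that, for all large $\Lambda$, every orbit of the short form with $0<r\le r_*$ at all times enters $\mathcal N$.*

*Proof:* It suffices to show that, within $2L$ steps of any given time, the orbit enters $\mathcal N$ or $r$ reaches twice its value at that time. Each step multiplies $r$ by at least $\ell(\xi)^2/\|\tilde\xi\|^2$.

*Near the ring.* Start the limit system at a unit vector of some $V_i$, and ignore the nonnegative term $K\|e\|^2$ in $\ell$. Within $L$ steps the map $F_L$ is applied. If its value is zero, the growth factor is infinite. Otherwise the orbit arrives at a unit vector $x\in V_1$. By (1), the growth factor up to that point is at least $16^{-L}h^{-2}$.

If $x$ represents a point of $\operatorname{int}\mathcal D$, the orbit is in the interior of $\mathcal N$. If not, then $\|Gx^{\otimes\nu}\|^2\ge64^L$. After $L$ further steps the total factor is at least
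$$16^{-2L}\,64^{2L}\,h^{-4}\ge4 .$$

Entering the interior of $\mathcal N$ and having a factor greater than 2 are open conditions. This includes an infinite factor, which becomes arbitrarily large under small perturbations. By compactness there is therefore a $\delta>0$, independent of $K$, with the following property. The required alternative holds whenever $\xi$ starts within $\delta$ of $\bigcup_iV_i$ and each $\tilde\xi$ is perturbed by at most $\delta$. For large $\Lambda$, the perturbation in (7) is this small.

*Away from the ring.* At distance at least $\delta$ from $\bigcup_iV_i$, compactness gives $\|e\|+\|W(y)\|\ge c>0$. For large $\Lambda$ we have $\|\tilde\xi\|\le C_1+1$, and the $e$ component of $\tilde\xi$ is as close as we please to $\gamma W(y)$.

Hence $\|e\|\ge c'$ at the current step or the next, where $c'>0$ is independent of $K$. Since $\ell\ge1/4$ at every step, these two steps multiply $r$ by at least
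$$\frac{(Kc'^2)^2}{16(C_1+1)^4}.$$
Fix $K$ so that this exceeds 2. □

### 4.4. Orbits Inside the Working Region

**Lemma 5 (Behavior of $r$).** *There are $0<\delta_2\le\delta_1$ and $C_2>0$ such that, for all large $\Lambda$, the function $\log(\Theta/r)$ is $C_2$-Lipschitz in $(u,v)$ on $\Omega$. In addition, the following hold for $\|v\|\le\delta_2$ and $r\le r_*$.*

*(a) If $u\in\mathcal D$ and $\lambda\ge3/4$, then $\Theta\ge2r$.*

*(b) If $u\in\mathcal Q$ and $r\le1/10$, then $\Theta\le\rho r$.*

*(c) If $u\in\mathcal Q$ and $\Theta\ge1/10$, then $\partial\log\Theta/\partial\log r\ge\Gamma+2$.*

*Proof:* Since $\ell>0$ throughout a round, $\log(\Theta/r)$ extends smoothly to $r=0$ and converges in $C^1(\Omega)$ as $\Lambda\to\infty$. This gives $C_2$. It also reduces (a)–(c) to inequalities, with some margin, for the limit system.

In case (a), at $v=0$ we have $\Theta/r\ge16^{-L}64^{2L}h^{-2}\ge4$. The ratio remains above 3 for small $v$.

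If $u\in\mathcal Q$ and $v=0$, every step of the round has $\ell\le1/4+64^{-L}$ and $\|\tilde\xi\|\ge1$. For small $\delta_2$ we retain $\ell\le1/3$ and $\|\tilde\xi\|\ge0.9$. By (7), $r\le1/10$ then implies $r^+\le r/4$. This gives $\Theta\le4^{-L}r\le\rho r/2$, which proves (b).

It also shows that if $\Theta\ge1/20$, then $r>1/10$ before each step of the round. At each such step,
$$\frac{\partial\log r^+}{\partial\log r}=1+\frac{2r}{\ell+r}>1.4 .$$
The chain rule and (5) prove (c). □

Now choose $\kappa>0$ with
$$\kappa\le\rho,\qquad\kappa r_*\le\delta_2/4,\qquad C_2\kappa r_*\le1,$$
and fix $\Lambda$ large enough for Lemmas 2–5. The forms (6) are now completely specified.

We need one more estimate near $v=r=0$. Put $p=\|v\|+r$ and $\widehat E=(E_1,E_2,\Theta)$. The function $\widehat E$ vanishes when $p=0$. For $u\in\mathcal Q$, its derivative there with respect to $(v,r)$ has norm at most $2\rho$, by (9) and Lemma 5(b). By smoothness there are $C$ and $\delta_3>0$ such that, for $u,u'\in\mathcal Q$ and $p,p'\le\delta_3$,
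$$\begin{aligned}
\|\widehat E(u,v,r)\|&\le3\rho\,p=p/(8\Gamma),\\
\|\widehat E(u,v,r)-\widehat E(u',v',r')\|&\le3\rho\bigl(\|v-v'\|+|r-r'|\bigr)+C\max(p,p')\,\|u-u'\| .
\end{aligned} \tag{11}$$
We may decrease $\delta_3$ without changing $C$, and we require $\delta_3\le\min(\delta_0,\delta_2,1/10,1/C)$.

**Lemma 6 (Exceptional orbits are null).** *If $P$ has a zero in $\mathbb N^k$, then almost every start in $\mathcal N$ leads to convergence to $\pm\mathbf e_q$.*

*Proof:* We first check that Fact 2.1 applies to $\nabla f$. The Hessian of the short form is positive definite at $\mathbf e_q$. In the Hessian determinant of the long form, the coefficient of $z^2$ is $-3w^2$ times the Hessian determinant of the short form. Neither determinant vanishes identically. We may therefore discard finitely many iterates when proving that a set of starts is null.

Consider an orbit from $\mathcal N$ with $q\ne0$ that does not converge to $\pm\mathbf e_q$, and count time in rounds. By Lemma 2, $r\le r_*$ always. By (10) and Lemma 1(a), we may assume that $\|v\|\le\delta_2$ and $u\in\mathcal D'$ always. If $\lambda$ ever reached $1/2$, Lemmas 1(a) and 5(a) would make $r$ unbounded. Thus $u\in\mathcal Q$ always. Two cases remain.

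*Case 1: $r>1/10$ at all times.* Take two such orbits with the same initial $(u,v)$ and with $r'(0)>r(0)$. Write
$$\Delta=\log r'-\log r,\qquad\chi=\|u-u'\|+\|v-v'\|.$$
While $\Delta>0$, Lemma 5(c) applies on the whole interval $[r,r']$ at fixed $(u,v)$, because $\Theta$ starts above $1/10$ and increases. Together with (9), this gives
$$\Delta(t+1)\ge(\Gamma+2)\Delta(t)-C_2\chi(t),\qquad\chi(t+1)\le\Gamma\chi(t)+\kappa r_*\Delta(t).$$
If $C_2\chi(t)\le\Delta(t)$, it follows that
$$C_2\chi(t+1)\le(\Gamma+1)\Delta(t)\le\Delta(t+1).$$
Since $\chi(0)=0$, the difference $\Delta$ grows without bound. This contradicts $1/10<r,r'\le r_*$. Each $(u,v)$ therefore admits at most one such $r$, and Fubini's theorem shows that these starts form a null set.

*Case 2: $r\le1/10$ at some time.* By Lemma 5(b) and (9), $p(t)\to0$. We may assume $p(0)\le\delta_3$, so that $p(t)\le\delta_3(8\Gamma)^{-t}$ by (11). The angles satisfy
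$$\theta(t+1)=2\theta(t)+\omega(t)\pmod{2\pi},$$
where $\omega(t)\to0$ is the small change of angle caused by adding $E_1$ to $R(u)$. Define
$$\Pi=\theta(0)+\sum_{t\ge0}2^{-t-1}\omega(t).$$
Then $\theta(t)-2^t\Pi\to0$. By Lemma 1(c), $\theta(t)$ is not dense. Hence $\Pi$ belongs to the null set excluded in Fact 2.2.

It remains to transfer this conclusion from $\Pi$ to $\theta(0)$. Take two such orbits whose initial points differ only in their angles, at distance $\Delta_0$. By (11), their distance after $t$ rounds is at most $\Gamma^t\Delta_0$. Therefore
$$\max(p(t),p'(t))\,\|u(t)-u'(t)\|\le\delta_3\Delta_0 .$$
The two orbits have the same initial $(v,r)$, and $3\rho\le1/2$. Induction in (11) thus bounds the difference of their values of $\widehat E$ by $2C\delta_3\Delta_0$ at all times.

The correction $\omega$ is a smooth function of $u\in\mathcal D$ and of the small vector $E_1$, and it vanishes at $E_1=0$. Consequently
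$$\|\omega(t)-\omega'(t)\|\le C'\delta_3\Delta_0,$$
with $C'$ independent of $\delta_3$. Since $\Delta_0\le1.1\operatorname{dist}(\theta(0),\theta'(0))$, a small enough $\delta_3$ gives
$$\operatorname{dist}(\Pi,\Pi')\ge\tfrac12\operatorname{dist}(\theta(0),\theta'(0)).$$
With the other initial coordinates fixed, the exceptional values of $\theta(0)$ are thus a Lipschitz image of a null subset of the same torus. They form a null set, and Fubini's theorem completes the proof. □

### 4.5. Completion of the Reduction

*Proof of Theorem 2:* Uniqueness of the optimum is Lemma 2. For $\mathcal T_P$, assertion (i) follows from Lemmas 2, 4 and 6, together with Fact 2.1.

For (ii), consider the open set
$$\mathcal U=\{\|u-u_*\|<\delta_0,\ p<\delta_3\}\subset\mathcal N .$$
As long as $u\in\mathcal Q$, (11) gives $p(t)\le\delta_3(8\Gamma)^{-t}$ and $\|E_1\|\le\delta_08^{-t}$. Lemma 1(a) and (b) then keep $u$ in $\mathcal Q$ for another round. By induction, $p(t)\to0$. The iterates approach the mutually orthogonal spaces $V_1,\dots,V_L$ in cyclic order, and so do not converge. This holds for both the short and the long form.

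To obtain $\mathcal T_P'$, replace $z^2$ in the long form by $\|\mathbf z\|^2$, where $\mathbf z\in\mathbb R^N$. The $\mathbf z$ component of the gradient is $w^2\mathbf z$. The direction of $\mathbf z$ is therefore constant, and the remaining dynamics is that of the long form with $z=\|\mathbf z\|$.

Represent the random start by a standard Gaussian vector. As $N\to\infty$, the following estimates hold in probability for the gradient at that start. Its $w$ component is $w\|\mathbf z\|^2+O(1)$, which is of order $N$. Its $\mathbf z$ component is $O(\sqrt N)$, and its other components are $O(1)$. Thus $s(1)$ tends to $\pm\mathbf e_w$.

Now $\nabla f(\mathbf e_w)=(1,u_*)\in V_1$. For $N$ large, independently of $P$, we therefore have $s(2)\in\mathcal U$ with probability at least $1-\eta$. This proves (ii) for $\mathcal T_P'$. The corresponding start for the long form has a density, so Lemma 6 and Fact 2.1 prove (i). □

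**Corollary 1 (Undecidability).** *Each of the following holds for symmetric fourth-order integer tensors of a suitable fixed dimension.*

*(a) It is undecidable whether Algorithm 1 converges from almost every start.*

*(b) No algorithm distinguishes convergence to the global optimum with probability at least $0.99$ from failure to converge with probability at least $0.99$.*

*(c) Among tensors of the first kind in (b), no computable function of the tensor bounds the median number of iterations needed to come within $1/10$ of the optimum.*

*Proof:* Parts (a) and (b) combine Theorem 2 with Fact 1.

For (c), suppose a total computable bound $t(\mathcal T)$ exists. The starts that come within $1/10$ of $\pm\mathbf e_q$ in at most $t(\mathcal T_P')$ steps form a semialgebraic set. Its measure can be computed to any accuracy, by applying Tarski's procedure to finer and finer grids. This measure is at least $1/2$ if $P$ has a zero. Otherwise it is at most $0.01$, because such starts converge by Lemma 2. This contradicts Fact 1. □

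## 5. The Super-Exponential Algorithm

### 5.1. A Fixed Channel with Sources of Mixed Sign

Consider a static mixture with mixing matrix $\mathbf F^T$ and independent, zero-mean, unit-variance sources of kurtoses $\kappa_j$. Let $P_A$ be the orthogonal projector onto the column space of $\mathbf F$, which is the space of attainable combined responses. Apart from normalization and sign, the fourth-order SEA [11, 21] is
$$s_i\longmapsto\sum_j(P_A)_{ij}\,\kappa_j\,s_j^3 . \tag{12}$$

**Corollary 2 (One channel suffices).** *For each assertion of Corollary 1 there is a fixed integer matrix $\mathbf F$ for which that assertion holds for (12). The input is then the list of rational kurtoses $\kappa_j\in[-1,1]$, and starts are unit attainable responses.*

*Proof:* Take as rows $a_j^T$ of $\mathbf F$ the nonzero vectors of $\{0,\pm1,\pm2\}^M$, where $M$ is the relevant dimension. By symmetry, $\mathbf F^T\mathbf F$ is a multiple of the identity. With $s=\mathbf Fx$, the recursion (12) becomes
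$$x\longmapsto\sum_j\kappa_j\langle a_j,x\rangle^3a_j$$
up to a positive factor. This is Algorithm 1 for $\sum_j\kappa_ja_j^{\otimes4}$.

A quartic form vanishing on the grid is zero, so the $a_j^{\otimes4}$ span the symmetric tensors. Solving a rational linear system and rescaling therefore represents any given integer tensor, up to a positive factor, with $|\kappa_j|\le1$.

Each such kurtosis is attained by a symmetric ternary source. It takes the values $\pm\sqrt{3+\kappa_j}$ with total probability $1/(3+\kappa_j)$, and is zero otherwise. □

For whitened observations, the one-unit kurtosis FastICA update with exact expectations is Algorithm 1 for their cumulant tensor. Corollary 2 applies to it as well.

### 5.2. Inexact Cumulants and the Standard Initializations

Theorem 2 relies on exact data, whereas cumulants are estimated in practice. A computational obstruction survives estimation errors, and neither initialization of Definition 2 removes it.

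**Theorem 3 (Robust hardness).** *A polynomial-time algorithm maps the instances of a PSPACE-complete problem to symmetric fourth-order integer tensors $\mathcal T$, of varying dimension $M$, with the following property. Apply Algorithm 1 to any symmetric $\widehat{\mathcal T}$ satisfying*
$$\|\widehat{\mathcal T}-\mathcal T\|_F\le M^{-2}\|\mathcal T\|_F .$$
*For a yes-instance, it converges from the TSVD initialization, from the Kofidis–Regalia initialization, and with probability at least $0.99$ from a random start. For a no-instance, it fails to converge from both initializations, and with probability at least $0.99$ from a random start.*

*Proof:* Acceptance by a suitable fixed deterministic linear bounded automaton is PSPACE-complete [8]. We let nonaccepting computations run forever. View the automaton as a nearest-neighbor rule on a ring of $n\ge3$ cells, and leave the rule undefined on neighborhoods containing the accepting state.

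Encode the content of cell $j$ by indicator variables $x_{j,a}$, and put
$$S(x)_{j,a}=\sum_{(b,b',b'')\mapsto a}x_{j-1,b}\,x_{j,b'}\,x_{j+1,b''} .$$
This cubic map performs one step of the automaton. Acceptance creates a cell whose indicators all vanish, and such cells spread. The orbit of the initial configuration $x_*$ thus reaches $0$ in a yes-instance. In a no-instance it keeps the norm $\sqrt n$.

Let $B(c,x)=3cx^2-2x^3$, entrywise. With $\mathbf z\in\mathbb R^N$, take
$$f=\tfrac14c^4+\sum_{i=1}^3\langle x_{i+1},B(c,x_i)\rangle+\langle x_1,S(x_4)\rangle+\tfrac12w^2\|\mathbf z\|^2+w^3\bigl(c+\langle x_1,x_*\rangle\bigr).$$
We work with this scaling of $\mathcal T$ and choose $N$ to be a large fixed power of $n$. Then $\|\mathcal T\|_F\le\sqrt M$, so $\epsilon=\|\widehat{\mathcal T}-\mathcal T\|_F\le M^{-3/2}$.

*Stability of the simulation.* Work in the chart $c=1$. A configuration $x$ in the first block, with the other variables zero, passes through the four blocks and returns as $S(x)$. Empty cells are allowed here.

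The derivative of this four-step map vanishes at $x$. To see this, label the blocks by their offset modulo 4 from the occupied one. In the linearization, errors behave as follows.

- An error at offset $1$ feeds only offsets $0$ and $3$ at the next step.
- An error at offset $3$ feeds only offset $2$.
- An error at offset $2$, or in $(w,\mathbf z)$, disappears.
- An error at offset $0$ disappears at a step using $B$, because $3x^2-2x^3$ has zero derivative at $0$ and $1$.

No first-order error therefore survives the first three steps.

Let $\widehat\Phi$ be the four-step map for $\widehat{\mathcal T}$. Taylor's theorem gives a constant $C$, independent of $n$ and $N$, such that
$$\|\widehat\Phi(x+v)-S(x)\|\le n^C(\|v\|^2+\epsilon)\qquad\text{for }\|v\|,\epsilon\le n^{-C}.$$
If $\epsilon\le n^{-4C}$, an orbit starting within $n^{-2C}$ of $x_*$ keeps that accuracy after every round.

Take $C$ large enough that the intermediate iterates are also within $1/10$ of the exact ones. In a no-instance, the orbit then visits the four blocks forever and does not converge. In a yes-instance, it enters the ball of radius $n^{-2C}$ about the origin of the chart. The unperturbed one-step map fixes the origin and has zero derivative there. For large $C$ the perturbed map is therefore a contraction of that ball, and the orbit converges.

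*The initial vectors.* The gradient $\nabla f(\mathbf e_w)$ is the state with $c=1$, $x_1=x_*$ and all other variables zero. It thus suffices to come within a suitable inverse power of $n$ of $\pm\mathbf e_w$.

The tensor of $\frac12w^2\|\mathbf z\|^2$ has entries $1/12$ at the permutations of $(w,w,z_i,z_i)$. The rest of $\widehat{\mathcal T}$ has Frobenius norm $n^{O(1)}$, independently of $N$. Up to an error of spectral norm $n^{O(1)}$, the $M\times M^3$ unfolding therefore has rank one, with singular value $\sqrt{N/48}$ and left singular vector $\mathbf e_w$.

To the same accuracy, the square unfolding is
$$\frac{\sqrt N}{12}(ab^T+ba^T),\qquad a=\mathbf e_w\otimes\mathbf e_w,\quad b=N^{-1/2}\operatorname{vec}(I_{\mathbf z}),$$
where $I_{\mathbf z}$ projects onto the $\mathbf z$ coordinates. The two dominant eigenvectors of this matrix fold into
$$\bigl(\mathbf e_w\mathbf e_w^T\pm N^{-1/2}I_{\mathbf z}\bigr)/\sqrt2 .$$
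Standard eigenvector perturbation bounds now place both initializations within $n^{O(1)}/\sqrt N$ of $\pm\mathbf e_w$.

For a Gaussian start, with probability at least $0.99$ we have $|w|\ge0.005$ and $N/2\le\|\mathbf z\|^2\le2N$, while the coordinates other than $\mathbf z$ have norm $n^{O(1)}$. The $w$ component of the gradient is then at least a constant times $N$ in absolute value. The remaining components have norm at most $n^{O(1)}\sqrt N$. Hence $s(1)$ is also within $n^{O(1)}/\sqrt N$ of $\pm\mathbf e_w$. A large enough power $N$ of $n$ completes the proof. □

## 6. Concluding Remarks

The convergence of the super-exponential algorithm with cumulants of mixed sign admits no complete computable criterion, even for one fixed channel. Any checkable sufficient condition for almost-everywhere convergence must leave out some convergent cases. This gives a structural reason for using the shifted iterations of [13, 20], whose monotonicity can be guaranteed in advance.

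The dimensions in Theorem 2 are enormous, and the tensors are specially built. The theorem says nothing about small or randomly drawn mixtures, such as those simulated in [11]. It also concerns sets of starts. For the two prescribed singular-vector initializations we have proved PSPACE-hardness, but not undecidability.

It remains to find the smallest dimension in which almost-everywhere convergence is undecidable. It would also be of interest to know whether a single interferer, with kurtosis opposite in sign to that of all other sources, already suffices.
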